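\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Coercive Forward-Backward SDEs with Asymptotically Odd Diffusion Are Approximately Solvable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad We study fully coupled forward-backward stochastic differential equations (FBSDEs) whose forward diffusion depends on the integrand $Z$. An algebraic stationarity condition for a control $u$ may be attached, as in the Hamiltonian systems of indefinite control problems. The coefficients are continuous, of linear growth, and Lipschitz in the forward and backward states. Our two structural assumptions concern only the behavior at infinity: there is a quadratic coercive compensator, and the diffusion and the stationarity condition are asymptotically odd in $(Z,u)$. We prove that the system is then approximately solvable in the sense of Ma and Yong, on every horizon and in every dimension, with bounds that do not depend on the accuracy. No monotonicity or non-degeneracy is needed, and neither structural assumption can be deleted. Exact solvability is not claimed. Bounded random Lipschitz perturbations are allowed, so every FBSDE with bounded Lipschitz coefficients is approximately solvable. The proof applies a Morse-index argument to a smooth subsolution of a Bellman equation. As an application, we obtain decentralized $O(1/N)$-Nash equilibria for indefinite partially observed mean-field games with controlled common noise, when the individual problem has a relaxed compensator and the agents interact through the costs by, for example, arbitrary bounded Lipschitz couplings.

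\vspace{2mm}\noindent\textbf{Keywords.}\quad Forward-backward SDE, Approximate solvability, Relaxed compensator, Morse index, Mean-field game, Common noise.

\vspace{2mm}\noindent\textbf{AMS subject classification.} 60H10, 93E20, 58E05, 91A16

\section{Introduction}

Fix $T>0$ and a complete probability space carrying a $d$-dimensional Brownian motion $W$. Let $\mathscr F=\{\mathscr F_t\}_{0\le t\le T}$ be its augmented natural filtration. All processes are $\mathscr F$-adapted, except in Sections \ref{sec:game} and \ref{sec:app}, where private noises are added.

\subsection{Motivation}

Chen, Nie and Wu \cite{CNW} study a partially observed linear-quadratic (LQ) mean-field game in which the control multiplies the common noise. This feature permits indefinite weights. Their example is a population of investors who measure risk against the average terminal wealth. When the agents interact through the costs, averaging the individual Hamiltonian systems gives the consistency system
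\begin{equation}\label{CC}
\left\{\begin{aligned}
&\dd X_t=(AX_t+Bu_t+b^0)\dd t+(DX_t+Fu_t)\dd W_t,\qquad X_0=x_0,\\
&\dd Y_t=-\big(A^\top Y_t+D^\top Z_t+QX_t+Su_t+q(X_t,u_t)\big)\dd t+Z_t\dd W_t,\\
&B^\top Y_t+F^\top Z_t+S^\top X_t+Ru_t+r(X_t,u_t)=0,\qquad Y_T=LX_T+l(X_T).
\end{aligned}\right.
\end{equation}
Here $X$ and $u$ are the state-average and the control-average, $W$ is the common noise, and $q,r,l$ describe the interaction.

In \cite{CNW} the individual system is made monotone by a substitution $Y\mapsto Y-PX$, where $P$ is a \emph{relaxed compensator}. For the consistency system, the solvability of an asymmetric Riccati equation is assumed. Both tools are fragile. If the investors cap their benchmark, then $l$ is nonlinear and there is no Riccati equation. If $l$ decreases steeply on some interval, monotonicity is lost. Even a short horizon does not restore the contraction argument, because $Z$ enters the forward diffusion through $u$.

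In such examples the compensator still gives an a priori bound on each solution, although it no longer controls the difference of two solutions. In finite dimensions a bound of this kind gives existence by Brouwer's theorem. We ask what it gives for FBSDEs, where the solution maps are not compact.

\subsection{Literature review and contributions}

The main methods for coupled FBSDEs control differences of solutions. Contraction arguments \cite{Antonelli,PT} need a short horizon or weak coupling. If the diffusion $\sigma$ depends on $z$, they also need its Lipschitz constant in $z$ to be small relative to that of the terminal function. The PDE method \cite{MPY,Delarue} needs non-degeneracy. The method of continuation needs the monotonicity of Hu and Peng \cite{HP} and Peng and Wu \cite{PW}, or a bridge in the sense of Yong \cite{Yong}. Relaxed compensators \cite{Yu,LLY,CNW} reduce indefinite LQ systems to the monotone case. The unified approach of \cite{MWZZ} treats scalar equations through conditions on all difference quotients. Weak solutions, on enlarged probability spaces, are studied under other structural hypotheses in \cite{AM,MZZ}.

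The closest earlier work is that of Ma and Yong \cite{MY02}, \cite[Chapter 3]{MY99}. They regard $(Y_0,Z)$ as a control and call the equation \emph{approximately solvable} if the terminal mismatch can be made arbitrarily small. They prove this for a class of equations whose forward diffusion is free of $Z$. The same mismatch is the loss minimized by deep BSDE methods \cite{HL,BF}. We know of no general result when $\sigma$ depends on $Z$, even for bounded smooth coefficients. The following table gives a comparison.

\begin{center}\small
\begin{tabular}{|c|c|c|c|}
\hline
Literature & $Z$ in $\sigma$ & Main restriction & Solution\\ \hline
\cite{PT} & Yes & Weak coupling & Exact\\ \hline
\cite{Delarue} & No & Non-degenerate $\sigma$ & Exact\\ \hline
\cite{HP,PW,Yong} & Yes & Monotonicity or bridge & Exact\\ \hline
\cite{MY02} & No & Special class of coefficients & Approximate\\ \hline
This paper & Yes & Coercive and odd at infinity & Approximate\\ \hline
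\end{tabular}
\end{center}

For mean-field games with common noise, compactness gives weak equilibria \cite{CDL}. Weak relaxed equilibria with controlled diffusions, bounded coefficients and compact actions are treated in \cite{BT}. Approximate strong equilibria are obtained in \cite{Djete} when the common-noise volatility is constant. Strong equilibria with controlled common noise are obtained in \cite{BH} under monotonicity.

Our contributions are the following. They hold under the continuity, growth and Lipschitz conditions (H1) of Section \ref{sec:problem}.

(1) A system that has a coercive compensator and is asymptotically odd in $(Z,u)$ is approximately solvable in $L^2$, with uniformly bounded approximate solutions (Theorem \ref{main}). The horizon and the dimensions are arbitrary. Asymptotic oddness holds, for example, when the diffusion and the stationarity condition are affine in $(Z,u)$ up to bounded terms. Neither assumption can be deleted (Remark \ref{odd} and Proposition \ref{MV}).

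(2) The conclusion survives random Lipschitz perturbations dominated by square-integrable data (Theorem \ref{random}). In particular, every FBSDE with bounded Lipschitz coefficients is approximately solvable, whether or not it is Markovian or non-degenerate.

(3) We consider the game behind \eqref{CC}, with Lipschitz cost couplings and $r$ asymptotically odd in $u$. If the individual problem has a relaxed compensator and \eqref{CC} has a coercive one, the game has decentralized $O(1/N)$-Nash equilibria (Theorem \ref{nash}). For bounded couplings the relaxed compensator alone suffices.

We do not prove exact solvability or uniqueness. For linear systems, coercivity also controls differences of solutions, so the gain lies in the nonlinear case. In particular, we do not decide when the asymmetric Riccati equation of \cite{CNW} is solvable.

The proof starts from the control viewpoint of Ma and Yong. A failure of approximate solvability would be certified by a smooth subsolution, in the spirit of \cite{FV}, which we construct by Krylov's mollification \cite{Krylov}. Borsuk's theorem forces the Hessian of this function to have many positive eigenvalues at its relevant critical points. This allows the initial fiber $\{X=x_0\}$ to be carried to the terminal time inside a superlevel set, where it must meet the graph of the terminal function. Deducing topology from such an index bound goes back to Andreotti and Frankel \cite{AF}; see \cite{Alexander} for a related linking theorem on holomorphic hulls. The local deformation is of the type used by Lazer and Solimini \cite{LS}. To our knowledge, these topological ideas have not been used for FBSDEs.

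\subsection{Notations and terminology}

Vectors and matrices carry the Euclidean norm, and $\mathbb S^j$ is the set of symmetric $j\times j$ matrices. $L^2_{\mathscr F}$ is the space of progressive square-integrable processes. We write
\[
\xi=(x,y)\in\R^n\times\R^m,\qquad a=(z,u)\in\mathbb A:=\R^{m\times d}\times\R^k .
\]
The case $k=0$, in which $u$ is absent, is allowed. The symbols $\nabla$ and $\nabla^2$ denote derivatives in $\xi$. For $j=1,2$, the symbol $o_j$ denotes any function such that, for every $\varepsilon>0$, $|o_j|\le\varepsilon(|\xi|+|a|)^j+C_\varepsilon$ for all $(t,\xi,a)$. The positive constants $C$ and $\delta$ may change between lines.

Section \ref{sec:problem} states the problem and the assumptions. Section \ref{sec:aux} proves approximate solvability. Section \ref{sec:game} treats the game, and Section \ref{sec:app} returns to the portfolio example. Two routine proofs are given in the appendices.

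\section{Problem Formulation}\label{sec:problem}

We consider the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\dd X_t=b(t,X_t,Y_t,Z_t,u_t)\dd t+\sigma(t,X_t,Y_t,Z_t,u_t)\dd W_t,&&X_0=x_0,\\
&\dd Y_t=-f(t,X_t,Y_t,Z_t,u_t)\dd t+Z_t\dd W_t,&&Y_T=g(X_T),\\
&c(t,X_t,Y_t,Z_t,u_t)=0,
\end{aligned}\right.
\end{equation}
where $c$ takes values in $\R^k$. For $k=0$ this is the usual FBSDE. We do not assume that the last equation determines $u$. Put
\[
\beta=\begin{pmatrix}b\\-f\end{pmatrix},\qquad M=\begin{pmatrix}\sigma\\ z\end{pmatrix},\qquad
\mathcal L^a\psi=\partial_t\psi+\ip{\beta}{\nabla\psi}+\tfrac12\tr(M^\top\nabla^2\psi\,M).
\]
With $\Xi=(X,Y)$, the differential equations read $\dd\Xi_t=\beta(t,\Xi_t,a_t)\dd t+M(t,\Xi_t,a_t)\dd W_t$.

\medskip
\textbf{(H1)} The function $g$ is Lipschitz and $\Gamma=(b,\sigma,f,c)$ is continuous. For a constant $K$ and a modulus of continuity $\varpi$,
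\begin{gather*}
|\Gamma(t,\xi,a)|\le K(1+|\xi|+|a|),\\
|\Gamma(t,\xi,a)-\Gamma(t',\xi',a)|\le K|\xi-\xi'|+\varpi(|t-t'|)(1+|\xi|+|a|).
\end{gather*}

\textbf{(H2)} (Asymptotic oddness.) For each fixed $(t,\xi)$,
\[
\lim_{|a|\to\infty}\frac{|\sigma(t,\xi,a)+\sigma(t,\xi,-a)|+|c(t,\xi,a)+c(t,\xi,-a)|}{|a|}=0 .
\]

\begin{definition}
An \emph{$\varepsilon$-solution} of \eqref{sys} is a pair $(\Xi,a)$, with $a\in L^2_{\mathscr F}$ and $\Xi_0\in\{x_0\}\times\R^m$, that satisfies both differential equations exactly and
\[
\E|Y_T-g(X_T)|^2+\E\int_0^T|c(t,\Xi_t,a_t)|^2\dd t\le\varepsilon .
\]
The system is \emph{approximately solvable} if it has an $\varepsilon$-solution for every $\varepsilon>0$.
\end{definition}

\begin{definition}\label{comp}
Let $H\in C^1([0,T];\mathbb S^{n+m})$, where each $H_t$ is invertible and has a positive definite lower right $m\times m$ block. The function $\Phi(t,\xi)=\ip{H_t\xi}{\xi}$ is a \emph{coercive compensator} for \eqref{sys} if, for some $K,\delta>0$ and all $(t,\xi,a)$,
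\[
\textbf{Condition (CO)}\qquad
\mathcal L^a\Phi+K|c|^2\ge\delta(|\xi|^2+|a|^2)-K,\qquad \Phi(T,x,g(x))\le K-\delta|x|^2 .
\]
\end{definition}

This is a one-point version of a bridge \cite{Yong}. It does not compare the coefficients at two points, and it is unaffected by adding $o_1$ terms to $\Gamma$ and $g$. The following criteria are proved in Appendix \ref{appA}.

\begin{proposition}\label{criteria}
Under (H1), a coercive compensator exists in each of the following cases.

(i) $k=0$, and either $|b|+|\sigma|\le K|x|+o_1$, or both $|f|\le K(|y|+|z|)+o_1$ and $g=o_1$.

(ii) $n=m$, and for some $P\in C^1([0,T];\mathbb S^n)$ the function $\Phi_0=\ip{P_tx-y}{x}$ satisfies
\[
\mathcal L^a\Phi_0+K|c|^2\ge\delta(|x|^2+|u|^2)+o_2,\qquad \ip{g(x)-P_Tx}{x}\ge\delta|x|^2+o_2 .
\]

(iii) $\Gamma=(b_0,\sigma_0,f_0,c_0)+o_1$, where the first term is linear in $(\xi,a)$ and continuous in $t$, and there is $\Sigma\in C^1([0,T];\R^{m\times n})$ with the following properties: $g(x)=\Sigma_Tx+o_1$, the map $a\mapsto(z-\Sigma_t\sigma_0(t,0,a),\,c_0(t,0,a))$ is invertible for every $t$, and
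\begin{equation}\label{ric}
\dot\Sigma_tx+\Sigma_tb_0+f_0=0\quad\text{whenever}\quad y=\Sigma_tx,\quad z=\Sigma_t\sigma_0,\quad c_0=0 .
\end{equation}
\end{proposition}

For $k=0$ and $P=0$, the first inequality in (ii) reads $\ip by+\ip\sigma z-\ip fx\le-\delta|x|^2+o_2$. It is a monotonicity condition as in \cite{HP,PW}, with one of the two points fixed at the origin and the other near infinity. Condition \eqref{ric} is the possibly asymmetric Riccati equation of the linear part.

It is convenient to allow errors in the differential equations as well. A \emph{trial pair} $(\Xi,a)$ consists of $a\in L^2_{\mathscr F}$ and a process $\dd\Xi_t=p_t\dd t+\Lambda_t\dd W_t$ with $p,\Lambda\in L^2_{\mathscr F}$ and $\Xi_0\in\{x_0\}\times\R^m$. Its residual is
\[
\Res(\Xi,a)=\E\int_0^T\mathcal E(t,\Xi_t,p_t,\Lambda_t,a_t)\dd t+\E|Y_T-g(X_T)|^2,
\]
where $\mathcal E(t,\xi,p,\Lambda,a)=|p-\beta(t,\xi,a)|^2+|\Lambda-M(t,\xi,a)|^2+|c(t,\xi,a)|^2$. The next lemma is proved in Appendix \ref{appB}.

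\begin{lemma}\label{residual}
Let (H1) hold and let $(\Xi,a)$ be a trial pair.

(i) The solution $\Xi'$ of the differential equations in \eqref{sys} with the same $\Xi_0$ and $a$ gives a $C\Res(\Xi,a)$-solution. This also holds for random coefficients that are uniformly Lipschitz in $\xi$.

(ii) If a coercive compensator exists, then $\E\sup_{t\le T}|\Xi_t|^2+\E\int_0^T|a_t|^2\dd t\le C(1+\Res(\Xi,a))$.
\end{lemma}

\section{The Auxiliary Control Problem}\label{sec:aux}

The goal of this section is the following result.

\begin{theorem}\label{main}
Assume (H1)--(H2) and that \eqref{sys} has a coercive compensator. Then there is a constant $C$ such that, for every $\varepsilon\in(0,1]$, system \eqref{sys} has an $\varepsilon$-solution with
\begin{equation}\label{bound}
\E\sup_{t\le T}\big(|X_t|^2+|Y_t|^2\big)+\E\int_0^T\big(|Z_t|^2+|u_t|^2\big)\dd t\le C .
\end{equation}
\end{theorem}

\subsection{An index bound and a min-max inequality}

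We begin with two deterministic lemmas. The first is the only place where (H2) is used. It relies on Borsuk's theorem \cite[Theorem 4.1]{Deimling}: a continuous odd map from a closed ball centered at the origin of $\R^j$ into $\R^j$, with no zero on the boundary, has odd degree.

\begin{lemma}\label{index}
Assume (H1)--(H2) and fix $(t,\xi)$. Suppose that $E\in\mathbb S^{n+m}$ satisfies
\[
\tr\big(M(t,\xi,a)^\top EM(t,\xi,a)\big)+C|c(t,\xi,a)|^2\ge\delta(1+|a|^2)\qquad\text{for all }a\in\mathbb A .
\]
Then $E$ has at least $m+1$ positive eigenvalues, counted with multiplicity.
\end{lemma}

\begin{proof}
Otherwise $E\le V^\top V$ for some $V\in\R^{m\times(n+m)}$. The continuous map
\[
\Theta:\mathbb A\to\mathbb A,\qquad \Theta(a)=\big(VM(t,\xi,a),\,c(t,\xi,a)\big),
\]
then satisfies $|\Theta(a)|\ge\delta'(1+|a|)$ for some $\delta'>0$. So it has degree zero on every ball. By Borsuk's theorem, the homotopy $\Theta(a)-s\Theta(-a)$, $s\in[0,1]$, must vanish somewhere on each sphere centered at the origin. At such a point,
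\[
\delta'(1+|a|)\le|\Theta(a)|\le|\Theta(a)+\Theta(-a)| .
\]
For large spheres this contradicts (H2).
\end{proof}

\begin{lemma}\label{minmax}
Let $g:\R^n\to\R^m$ be continuous, and let $\psi\in C^{1,2}([t_0,t_1]\times\R^{n+m})$ satisfy the following conditions.

(a) Wherever $\nabla\psi=0$ and $\partial_t\psi\le0$, the matrix $\nabla^2\psi$ has at least $m+1$ positive eigenvalues.

(b) There are $R_0,C_0$ such that $\nabla\psi\ne0$ and $|\partial_t\psi|\le C_0|\xi||\nabla\psi|$ whenever $|\xi|\ge R_0$.

(c) $\psi(t,x_0,y)\to+\infty$ as $|y|\to\infty$, uniformly in $t$.

\noindent Then
\[
\min_{y\in\R^m}\psi(t_0,x_0,y)\le\sup_{x\in\R^n}\psi(t_1,x,g(x)).
\]
\end{lemma}

\begin{proof}
Fix $\theta<\min_y\psi(t_0,x_0,y)$. Choose $R_1>|g(x_0)|$ such that $\psi(t,x_0,y)>\theta+1$ for $|y|=R_1$ and all $t$. Let $\mathbb D=\{\zeta\in\R^m:|\zeta|\le R_1\}$. A \emph{disk} is a Lipschitz map $\gamma=(\gamma^x,\gamma^y):\mathbb D\to\R^{n+m}$ with $\gamma(\zeta)=(x_0,\zeta)$ on $\partial\mathbb D$.

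Every disk meets the graph of $g$. Indeed, $\ip{\gamma^y(\zeta)-g(\gamma^x(\zeta))}{\zeta}>0$ on $\partial\mathbb D$, so $\gamma^y-g(\gamma^x)$ has a zero by Brouwer's theorem.

Let $I$ be the set of times $t$ for which some disk satisfies $\psi(t,\gamma)>\theta$ on $\mathbb D$. It suffices to show that $I=[t_0,t_1]$. The set $I$ is relatively open and contains $t_0$. Suppose that its complement has a least element $t_*$, and put $\psi_*=\psi(t_*,\cdot)$. We construct a disk on which $\psi_*>\theta$, which is a contradiction.

\smallskip\noindent\textbf{Step 1: the critical points.} By (b), the set
\[
\mathcal C=\{\xi:\ \psi_*(\xi)=\theta,\ \nabla\psi_*(\xi)=0,\ \partial_t\psi(t_*,\xi)\le0\}
\]
is compact. It is disjoint from $\{x_0\}\times\partial\mathbb D$. By (a) and compactness, there are $\varrho,\mu>0$, points $\xi_1,\dots,\xi_J\in\mathcal C$, and $(m+1)$-dimensional subspaces $E_1,\dots,E_J$ such that:
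\begin{itemize}
\item the open set $O=\bigcup_iB(\xi_i,\varrho/2)$ contains $\mathcal C$;
\item the balls $B(\xi_i,4\varrho)$ do not meet $\{x_0\}\times\partial\mathbb D$;
\item $\ip{\nabla^2\psi_*(\xi)\nu}{\nu}\ge2\mu|\nu|^2$ for $\xi\in B(\xi_i,4\varrho)$ and $\nu\in E_i$.
\end{itemize}
Put $O'=\bigcup_iB(\xi_i,\varrho)$. If $\mathcal C$ is empty, take $O=O'=\emptyset$.

\smallskip\noindent\textbf{Step 2: transport to time $t_*$.} Consider the vector field
\[
v(t,\xi)=K_0\,(1-|\psi-\theta|)^+\,\frac{(1+|\xi|)\nabla\psi}{|\nabla\psi|+(R_0+1-|\xi|)^+}.
\]
It is continuous, locally Lipschitz in $\xi$ and of linear growth, and it vanishes on $\{x_0\}\times\partial\mathbb D$. Its flow therefore takes disks to disks. We claim that, for $K_0$ large and $h_0$ small,
\begin{equation}\label{inward}
\partial_t\psi+\ip v{\nabla\psi}>0\qquad\text{if }\psi(t,\xi)=\theta,\quad \xi\notin O,\quad t_*-h_0\le t\le t_* .
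\end{equation}
For $|\xi|\ge R_0+1$ this follows from (b) once $K_0>C_0$. At each point of the compact set $\{|\xi|\le R_0+1,\ \psi_*=\theta\}\setminus O$, either $\nabla\psi_*\neq0$ or $\partial_t\psi(t_*,\cdot)>0$. So one large $K_0$ gives \eqref{inward} at $t=t_*$. Compactness extends it to nearby times.

For $0<h\le h_0$, take a disk on which $\psi(t_*-h,\cdot)>\theta$, and let $\gamma_0$ be its image under the flow from $t_*-h$ to $t_*$. By \eqref{inward}, a trajectory can reach the level $\theta$ for the first time only inside $O$. Afterwards it moves a distance of order $h$ at most. Hence, for small $h$,
\begin{equation}\label{deficit}
\psi_*(\gamma_0(\zeta))>\theta\ \text{ if }\gamma_0(\zeta)\notin O',\qquad
\psi_*(\gamma_0(\zeta))\ge\theta-Ch\ \text{ for all }\zeta,
\end{equation}
where $C$ depends neither on $h$ nor on the disk. If $\mathcal C=\emptyset$ we are done. Otherwise fix $h$ so small that $Ch<\mu\varrho^2/(2J)$.

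\smallskip\noindent\textbf{Step 3: pushing the disk off the critical points.} Let $\chi_i$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $B(\xi_i,2\varrho)$ and to $0$ outside $B(\xi_i,3\varrho)$. Let $\pi_i$ be the orthogonal projection onto $E_i$. Given $\eta>0$, we define disks $\gamma_1,\dots,\gamma_J$ successively.

The map $\pi_i\nabla\psi_*(\gamma_{i-1})$ is Lipschitz from an $m$-dimensional ball into the $(m+1)$-dimensional space $E_i$. Its image is a compact null set, so it misses some $e_i\in E_i$ with $|e_i|\le\eta$. Set
\[
\nu_i=\frac{\pi_i\nabla\psi_*(\gamma_{i-1})-e_i}{|\pi_i\nabla\psi_*(\gamma_{i-1})-e_i|},\qquad
d_i=\varrho\,\chi_i(\gamma_{i-1}),\qquad \gamma_i=\gamma_{i-1}+d_i\nu_i .
\]
Then $\gamma_i$ is a disk and $\ip{\nabla\psi_*(\gamma_{i-1})}{\nu_i}\ge-\eta$. Where $d_i>0$, the segment from $\gamma_{i-1}$ to $\gamma_i$ lies in $B(\xi_i,4\varrho)$. Taylor's formula gives
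\begin{equation}\label{gain}
\psi_*(\gamma_J)\ge\psi_*(\gamma_0)+\mu\sum_{i=1}^Jd_i^2-J\varrho\eta .
\end{equation}
Suppose that $\gamma_0(\zeta)\in B(\xi_i,\varrho)$. Either $\sum_{j<i}d_j(\zeta)\ge\varrho$, or $\gamma_{i-1}(\zeta)\in B(\xi_i,2\varrho)$ and then $d_i(\zeta)=\varrho$. In both cases $\sum_jd_j(\zeta)^2\ge\varrho^2/J$, and the gain in \eqref{gain} exceeds twice the deficit $Ch$ in \eqref{deficit}. On the compact set $\{\zeta:\gamma_0(\zeta)\notin O'\}$, the function $\psi_*(\gamma_0)-\theta$ has a positive lower bound. Therefore $\psi_*(\gamma_J)>\theta$ on $\mathbb D$ when $\eta$ is small.
\end{proof}

\subsection{Construction of approximate solutions}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{residual}, it suffices to find trial pairs with arbitrarily small residual. We use a small parameter $\lambda\in(0,1)$, and later a smaller parameter $\eta$. The constants $C$ depend on neither.

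\smallskip\noindent\textbf{Step 1: a compensator of slightly higher growth.} For $\kappa\in(0,1)$, put
\[
\rho(\xi)=1+|\xi|^2,\qquad w(\xi,p,\Lambda,a)=\rho^\kappa\big(\rho+|p|^2+|\Lambda|^2+|a|^2\big).
\]
We have $|\nabla\rho^\kappa|\le C\kappa\rho^{\kappa-1/2}$ and $|\nabla^2\rho^\kappa|\le C\kappa\rho^{\kappa-1}$. With the linear growth of $\beta$ and $M$, this gives
\[
|\mathcal L^a(\rho^\kappa\Phi)-\rho^\kappa\mathcal L^a\Phi|\le C\kappa\rho^\kappa(\rho+|a|^2),\qquad
|\nabla(\rho^\kappa\Phi)-2\rho^\kappa H_t\xi|\le C\kappa\rho^\kappa|\xi|,
\]
with $C$ independent of $\kappa$. Fix $\kappa$ small, then $C_1$ large, then $C_2$ large, and set $\Psi=C_1\rho^\kappa\Phi+C_2t$. We obtain
\begin{align}
&\mathcal L^a\Psi+C\rho^\kappa|c|^2\ge4w(\xi,\beta,M,a),\label{P1}\\
&\Psi(t,x,g(x))\le C-|x|^2\quad\text{for $t$ near $T$},\qquad \Psi(t,x_0,y)\ge|y|^2-C\quad\text{for all }t,\label{P2}\\
&\nabla\Psi\ne0\quad\text{and}\quad|\partial_t\Psi|\le C|\xi||\nabla\Psi|\qquad\text{for }|\xi|\ge1.\label{P3}
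\end{align}
Here \eqref{P1} and the first part of \eqref{P2} follow from Condition (CO) and the linear growth of $\Gamma$ and $g$. The second part of \eqref{P2} uses the positivity of the lower right block of $H_t$. Finally, \eqref{P3} holds because $H_t^{-1}$ is bounded, so that $|\nabla\Psi|\ge\delta\rho^\kappa|\xi|$.

\smallskip\noindent\textbf{Step 2: the control problem.} A controller chooses $(p,\Lambda,a)$ freely and moves according to $\dd\Xi=p\,\dd t+\Lambda\,\dd W$. Her running and terminal costs are
\[
\ell=\mathcal E+\lambda w,\qquad \varphi(x,y)=\min\{1,\ |y-g(x)|^2+\lambda|x|^2\}.
\]
She may also give up before time $T$, at cost $1$.

To avoid questions of measurability, we define the value by iteration over a countable set of moves. A \emph{move} is a tuple $\alpha=(h,p,\Lambda,a)$ with rational entries and $h>0$. For $t<T$, put $h_t=\min\{h,T-t\}$, $\xi_s=\xi+ps+\Lambda W_s$, and
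\[
\mathcal T_\alpha V(t,\xi)=\E\Big[\int_0^{h_t}\ell(t+s,\xi_s,p,\Lambda,a)\dd s+V(t+h_t,\xi_{h_t})\Big].
\]
Let $U_j(T,\cdot)=\varphi$ for all $j\ge0$. For $t<T$, let $U_0=1$ and $U_{j+1}=\min\{1,\inf_\alpha\mathcal T_\alpha U_j\}$. These Borel functions take values in $[0,1]$ and decrease to a limit $U$. By dominated convergence,
\begin{equation}\label{dpp}
U(t,\xi)\le\mathcal T_\alpha U(t,\xi)\qquad\text{for all $t<T$, $\xi$ and $\alpha$}.
\end{equation}

Conversely, fix an enumeration of the moves. At each of $j$ stages, give up if that is optimal, and otherwise use the first nearly optimal move. This is a Borel rule. By the strong Markov property, for every $(t,\xi)$ and $\varepsilon'>0$ we obtain a stopping time $\tau\in[t,T]$ and progressive $(p,\Lambda,a)$ such that the process started from $\Xi_t=\xi$ satisfies
\begin{equation}\label{near}
\E\Big[\int_t^\tau\ell(s,\Xi_s,p_s,\Lambda_s,a_s)\dd s+\mathbf 1_{\{\tau<T\}}+\varphi(\Xi_\tau)\mathbf 1_{\{\tau=T\}}\Big]\le U(t,\xi)+\varepsilon' .
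\end{equation}

We claim that $U=1$ for large $|\xi|$, uniformly in $t$. There is $R_\lambda$ such that $\varphi=1$ for $|\xi|\ge R_\lambda$. Let $|\xi|>R_\lambda$ and $\pi=\mathbb P(\tau=T,\ |\Xi_\tau|<R_\lambda)$. Then
\[
(|\xi|-R_\lambda)^2\pi\le\E|\Xi_\tau-\xi|^2\le2(1+T)\,\E\int_t^\tau(|p_s|^2+|\Lambda_s|^2)\dd s .
\]
So the left side of \eqref{near} is at least $1-\pi+\lambda\pi(|\xi|-R_\lambda)^2/(2+2T)$. For large $|\xi|$ this is at least $1$, which proves the claim.

\smallskip\noindent\textbf{Step 3: a smooth subsolution.} Let $0<\eta<\min\{\lambda,1/4,T/4\}$. Let $\widetilde U$ and $\widetilde\ell$ be the convolutions of $U$ and $\ell$, in the variables $(t,\xi)$, with a smooth probability density supported in the ball of radius $\eta^2$. The function $\widetilde U$ is smooth near $[\eta,T-\eta]\times\R^{n+m}$, takes values in $[0,1]$, and equals $1$ for large $|\xi|$.

The dynamics are translation invariant. We may therefore convolve \eqref{dpp} for $h<\eta/2$, apply It\^o's formula, divide by $h$ and let $h\downarrow0$. This gives
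\begin{equation}\label{sub}
\partial_t\widetilde U+\ip p{\nabla\widetilde U}+\tfrac12\tr(\Lambda^\top\nabla^2\widetilde U\Lambda)+\widetilde\ell(t,\xi,p,\Lambda,a)\ge0,\qquad \eta\le t\le T-\eta,
\end{equation}
first for rational $(p,\Lambda,a)$ and then, by continuity, for all values. Take $p=\beta(t,\xi,a)$ and $\Lambda=M(t,\xi,a)$. By (H1), for $\eta$ small enough,
\[
\widetilde\ell\le2|c(t,\xi,a)|^2+C(\eta+\varpi(\eta))^2(\rho+|a|^2)+2\lambda w\le2|c(t,\xi,a)|^2+3\lambda w .
\]
Together with \eqref{P1}, this shows that $\psi=\widetilde U+\lambda\Psi$ satisfies
\begin{equation}\label{strict}
\mathcal L^a\psi+(2+C\rho^\kappa)|c|^2\ge\lambda w\ge\lambda(1+|a|^2)\qquad\text{for all }a\in\mathbb A .
\end{equation}

We check the hypotheses of Lemma \ref{minmax} on $[\eta,T-\eta]$. Where $\nabla\psi=0$ and $\partial_t\psi\le0$, we have $\mathcal L^a\psi\le\frac12\tr(M^\top\nabla^2\psi M)$. So \eqref{strict} and Lemma \ref{index} give (a). Condition (b) follows from \eqref{P3}, because $\widetilde U$ is constant for large $|\xi|$. Condition (c) follows from \eqref{P2}.

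We next bound $\psi$ on the graph of $g$. A move with $h\ge T$ and $(p,\Lambda,a)=0$ gives $U(t,\xi)\le\varphi(\xi)+C\rho(\xi)^{1+\kappa}(T-t)$. Hence, for $\eta$ small enough,
\[
\widetilde U(T-\eta,x,g(x))\le\lambda|x|^2+\lambda\qquad\text{for all }x .
\]
Indeed, this is trivial if $\lambda|x|^2\ge1$, and the remaining $x$ form a bounded set. By \eqref{P2}, $\psi(T-\eta,x,g(x))\le C\lambda$ for all $x$. Lemma \ref{minmax} now gives $y_0$ with $\psi(\eta,x_0,y_0)\le C\lambda$. Using \eqref{P2} again, we get
\begin{equation}\label{small}
|y_0|\le C,\qquad\widetilde U(\eta,x_0,y_0)\le C\lambda .
\end{equation}

\noindent\textbf{Step 4: the trial pair.} By \eqref{small}, there is a point $(\bar t,\bar\xi)$ within distance $\eta^2$ of $(\eta,x_0,y_0)$ with $U(\bar t,\bar\xi)\le C\lambda$. We build the trial pair in three pieces.
\begin{itemize}
\item On $[0,\bar t]$, move at constant velocity from $(x_0,y_0)$ to $\bar\xi$, with $\Lambda=0$ and $a=0$. Here $|p|\le1$.
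\item On $[\bar t,\tau]$, use the control of \eqref{near} with $\varepsilon'=\lambda$.
\item On $[\tau,T]$, put $(p,\Lambda,a)=0$, so that $\Xi_T=\Xi_\tau$.
\end{itemize}
The first piece contributes at most $C\eta\le C\lambda$ to the residual. From \eqref{near},
\begin{gather*}
\E\int_{\bar t}^\tau\mathcal E\,\dd s\le C\lambda,\qquad \E\int_{\bar t}^\tau w\,\dd s\le C,\\
\mathbb P(\tau<T)+\E\min\{1,|Y_T-g(X_T)|^2\}\le C\lambda .
\end{gather*}
The It\^o drift of $\rho(\Xi)^{1+\kappa}$ is at most $Cw$. Localization and Fatou's lemma give $\E\rho(\Xi_\tau)^{1+\kappa}\le C$.

The event $G=\{\tau<T\}\cup\{|Y_T-g(X_T)|>1\}$ has probability at most $C\lambda$. Both $\int_\tau^T\mathcal E\,\dd s$ and $|Y_T-g(X_T)|^2$ are bounded by $C\rho(\Xi_\tau)$. By H\"older's inequality,
\[
\Res(\Xi,a)\le C\lambda+C\,\E[\rho(\Xi_\tau)\mathbf 1_G]\le C\lambda^{\kappa/(1+\kappa)} .
\]
Since $\lambda$ is arbitrary, the proof is complete.
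\end{proof}

\begin{remark}\label{odd}
Assumption (H2) cannot be deleted. Consider the scalar equation
\[
\dd X=(Z-1-|Z|)\dd W,\qquad \dd Y=Z\,\dd W,\qquad Y_T=X_T .
\]
It satisfies (H1), and $e^t(y-x)^2-\frac18e^{-t}x^2$ is a coercive compensator. But $\dd(Y-X)=(1+|Z|)\dd W$, so $\E|Y_T-X_T|^2\ge T$ for every $Y_0$ and every $Z\in L^2_{\mathscr F}$.
\end{remark}

\subsection{Random perturbations}

Since the diffusion may be degenerate, functionals of $W$ can be added to the forward state. This yields a non-Markovian version of the theorem.

\begin{theorem}\label{random}
Let $(\Gamma,g)$ satisfy the assumptions of Theorem \ref{main}. Let $\widehat\Gamma(t,\omega,\xi,a)$ be progressive, continuous in $(\xi,a)$ and uniformly Lipschitz in $\xi$. Let $\widehat g(\omega,x)$ be $\mathscr F_T$-measurable and uniformly Lipschitz in $x$. Suppose that
\[
\E\int_0^T\sup_{\xi,a}|\widehat\Gamma(t,\xi,a)|^2\dd t+\E\sup_x|\widehat g(x)|^2<\infty .
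\]
Then the conclusion of Theorem \ref{main} holds for the system with coefficients $(\Gamma+\widehat\Gamma,\,g+\widehat g)$.
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1]$. Let $\pi_j$ denote the projection onto the closed ball of radius $j$. Choose $j$ so that
\[
\E\int_0^T\sup_{\xi,a}|\widehat\Gamma-\pi_j\widehat\Gamma|^2\dd t+\E\sup_x|\widehat g-\pi_j\widehat g|^2\le\varepsilon .
\]

Consider the processes $e(t,X'_t)$, where $e$ is bounded and Lipschitz and $X'_t=\int_0^t\chi_s\dd W_s$ for a continuous deterministic matrix function $\chi$ with any number of rows. They form a dense subspace of $L^2_{\mathscr F}$. Indeed, for each $t_0$ they include the product of any Lipschitz function of time supported in $[t_0,T]$ with any bounded Lipschitz function of finitely many Wiener integrals whose continuous kernels are supported in $[0,t_0]$. Similarly, the variables $e(X'_T)$ are dense in $L^2(\mathscr F_T)$.

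Fix $R_2>0$. On $\{|\xi|+|a|\le R_2\}$, the coefficient $\pi_j\widehat\Gamma$ is a bounded progressive process with values in a separable space of continuous functions. Approximate it by simple processes whose values are bounded Lipschitz functions, use the density just noted, and compose with $\pi_j$. Treat $\pi_j\widehat g$ in the same way. We obtain one process $X'$ and Lipschitz functions $\Gamma^\sharp,g^\sharp$, bounded by $j$, such that
\[
\E\int_0^T\sup_{|\xi|+|a|\le R_2}|\Gamma^\sharp(t,X'_t,\xi,a)-\pi_j\widehat\Gamma|^2\dd t+\E\sup_{|x|\le R_2}|g^\sharp(X'_T,x)-\pi_j\widehat g|^2\le\varepsilon .
\]

The system with forward state $(X,X')$ and coefficients $(\Gamma+\Gamma^\sharp,g+g^\sharp)$ satisfies (H1)--(H2). It has the coercive compensator $\Phi-e^{-t}|x'|^2$. Take an $\varepsilon$-solution of it from Theorem \ref{main}, and discard $X'$.

The resulting pair $(\Xi,a)$ has residual at most $C(1+j^2)$ for the unperturbed system. By Lemma \ref{residual}(ii), the sets $\{|\Xi_t|+|a_t|>R_2\}$ and $\{|X_T|>R_2\}$ have measure at most $C(1+j^2)/R_2^2$. Here $C$ does not depend on $X'$, $\Gamma^\sharp$ or $g^\sharp$. The residual for the random system is therefore at most
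\[
C\big(\varepsilon+j^2(1+j^2)/R_2^2\big).
\]
Taking $R_2$ large and applying Lemma \ref{residual}(i) proves approximate solvability. Finally, every $1$-solution of the random system has bounded residual for the unperturbed one. So Lemma \ref{residual}(ii) gives \eqref{bound}.
\end{proof}

\begin{corollary}\label{cor}
Let $k=0$.

(i) Every FBSDE whose coefficients $b,\sigma,f,g$ are bounded, uniformly Lipschitz in $(x,y)$ and continuous in $z$ is approximately solvable. The coefficients may be random, with the measurability of Theorem \ref{random}.

(ii) Under the assumptions of Theorem \ref{main}, the FBSDE with terminal condition $Y_T=g(X_T)+\zeta$ has an exact square-integrable solution for a dense set of $\zeta\in L^2(\mathscr F_T;\R^m)$.
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{random} with $(\Gamma,g)=0$, which has a coercive compensator by Proposition \ref{criteria}(i). For (ii), take an arbitrary $\widehat g=\zeta\in L^2(\mathscr F_T;\R^m)$. An $\varepsilon$-solution solves the equation exactly for $\zeta'=Y_T-g(X_T)$, and $\E|\zeta'-\zeta|^2\le\varepsilon$.
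\end{proof}

\section{$\varepsilon$-Nash Equilibrium}\label{sec:game}

We return to the game of \cite{CNW}. We allow nonlinear interaction, but only through the costs. Let $d=1$, and let $W^1,\dots,W^N$ be independent multidimensional Brownian motions, independent of the common noise $W$. Agent $i$ has state $x^i\in\R^n$, control $u^i\in\R^k$ and private observation $y^i$, where
\begin{equation}\label{state}
\begin{aligned}
\dd x^i_t&=(Ax^i_t+Bu^i_t+b^0)\dd t+(Dx^i_t+Fu^i_t)\dd W_t+\bar\sigma\,\dd W^i_t,&& x^i_0=x_0,\\
\dd y^i_t&=Gx^i_t\dd t+\tilde\sigma\,\dd W^i_t,&& y^i_0=0 .
\end{aligned}
\end{equation}
All agents observe $W$.

We use the backward separation of \cite{WWX,CNW}. Let $y^{i,0}$ be the observation produced by $u^i=0$, and let $\mathscr G^i$ be the augmented filtration of $(y^{i,0},W)$. The difference $y^i-y^{i,0}$ is a causal functional of $(u^i,W)$, so agent $i$ can compute $y^{i,0}$. A square-integrable control is \emph{decentralized} if it is $\mathscr G^i$-progressive, and \emph{centralized} if it is progressive for $\bigvee_j\mathscr G^j$.

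Write $\mathbf x^i=(x^i,u^i,x^i_T)$. Such triples lie in the Hilbert space with norm $\|\mathbf x\|^2=\E\int_0^T(|x_t|^2+|u_t|^2)\dd t+\E|x_T|^2$. Define a symmetric bilinear form $\mathfrak B$ and a map $\mathfrak q$ by
\begin{gather*}
\mathfrak B(\mathbf x,\mathbf x)=\E\int_0^T\big(\ip{Qx}{x}+2\ip{Su}{x}+\ip{Ru}{u}\big)\dd t+\E\ip{Lx_T}{x_T},\\
\mathfrak q(\mathbf x)=\big(q(x,u),\,r(x,u),\,l(x_T)\big).
\end{gather*}
With $\mathbf x^{(N)}=\frac1N\sum_j\mathbf x^j$, the cost of agent $i$ is
\[
\mathcal J_i=\tfrac12\mathfrak B(\mathbf x^i,\mathbf x^i)+\ip{\mathfrak q(\mathbf x^{(N)})}{\mathbf x^i}+\mathcal K(\mathbf x^{(N)}).
\]
A profile is an \emph{$\varepsilon$-Nash equilibrium} if no agent can lower her cost by more than $\varepsilon$ by switching to a centralized control. For $P\in C^1([0,T];\mathbb S^n)$, put
\[
\mathcal Q^P(x,u)=\ip{(Q+\dot P)x}{x}+2\ip{Su}{x}+\ip{Ru}{u}+2\ip{Px}{Ax+Bu}+\ip{P(Dx+Fu)}{Dx+Fu}.
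\]

\textbf{(H3)} The coefficients in \eqref{state} and $Q,S,R$ are continuous deterministic functions of time. The weights $Q,R,L$ are symmetric and may be indefinite. The maps $q,r,l$ are Lipschitz, and $r(x,u)+r(x,-u)=o(|u|)$ as $|u|\to\infty$ for each $x$. Moreover, $|\mathcal K(\mathbf x)-\mathcal K(\mathbf x')|\le K(1+\|\mathbf x\|+\|\mathbf x'\|)\|\mathbf x-\mathbf x'\|$.

\textbf{(H4)} There is a $C^1$ relaxed compensator in the sense of \cite{CNW}. That is, for some $P\in C^1([0,T];\mathbb S^n)$, we have $\mathcal Q^P\ge0$, $P_T\le L$, and $R+F^\top PF$ is uniformly positive definite.

\begin{lemma}\label{strictcomp}
Assume (H3)--(H4).

(i) There is $P'\in C^1([0,T];\mathbb S^n)$ with $\mathcal Q^{P'}(x,u)\ge\delta(|x|^2+|u|^2)$ and $P'_T\le P_T-\delta I$.

(ii) System \eqref{CC} has a coercive compensator if
\begin{equation}\label{onesided}
\ip{q(x,u)}{x}+\ip{r(x,u)}{u}\ge o_2,\qquad \ip{(L-P_T)x+l(x)}{x}\ge o_2 .
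\end{equation}
In particular, it has one if $q,r,l$ are bounded.
\end{lemma}

\begin{proof}
Completing the square in $u$ gives $\mathcal Q^P\ge\delta|u-\Theta_tx|^2$ for a bounded matrix function $\Theta$. For large $\mu$,
\[
\mu|x|^2-2\ip x{Ax+Bu}-|Dx+Fu|^2\ge|x|^2-C|u-\Theta_tx|^2 .
\]
Hence $P'=P-\epsilon e^{-\mu t}I$ satisfies (i) for small $\epsilon>0$. For system \eqref{CC}, a direct computation gives
\[
\mathcal L^a\ip{P'x-y}{x}=\mathcal Q^{P'}(x,u)+\ip qx+\ip ru-\ip uc+\ip{b^0}{2P'x-y}.
\]
The last term is $o_2$. Young's inequality for $\ip uc$ and Proposition \ref{criteria}(ii) prove (ii).
\end{proof}

\begin{theorem}\label{nash}
Assume (H3)--(H4) and that \eqref{CC} has a coercive compensator, as it does under \eqref{onesided}. Then there are $C$ and $N_0$ such that, for every $N\ge N_0$, the game has a $C/N$-Nash equilibrium in which all agents use the same decentralized rule.
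\end{theorem}

\begin{proof}
By (H3), system \eqref{CC} satisfies (H1)--(H2). Let $(X,Y,Z,u)$ be a $1/N$-solution from Theorem \ref{main}, and put $\mathbf X=(X,u,X_T)$. By \eqref{bound}, $\|\mathbf X\|\le C$ uniformly in $N$.

For a centralized control $h$, let $\mathbf h=(\tilde x,h,\tilde x_T)$, where
\[
\dd\tilde x=(A\tilde x+Bh)\dd t+(D\tilde x+Fh)\dd W,\qquad\tilde x_0=0 .
\]
It\^o's formula for $\ip{P'\tilde x}{\tilde x}$ and for $\ip Y{\tilde x}$ gives, respectively,
\begin{gather}
\mathfrak B(\mathbf h,\mathbf h)\ge\delta\|\mathbf h\|^2,\label{convex}\\
\big|\mathfrak B(\mathbf X,\mathbf h)+\ip{\mathfrak q(\mathbf X)}{\mathbf h}\big|
=\Big|\E\int_0^T\ip{c}{h}\dd t+\E\ip{g(X_T)-Y_T}{\tilde x_T}\Big|\le N^{-1/2}\|\mathbf h\|,\label{first}
\end{gather}
where $g(x)=Lx+l(x)$ and $c$ is the left side of the stationarity condition in \eqref{CC}.

We next treat the private fluctuations. Consider the state equation in \eqref{state} with $x_0=0$ and $b^0=0$, and minimize $\mathfrak B(\check{\mathbf x},\check{\mathbf x})$ over the triples $\check{\mathbf x}$ produced by $\mathscr G^i$-progressive controls. By \eqref{convex} there is a unique minimizer $v^i$, given by the same rule for all agents. Its triple $\check{\mathbf x}^i$ satisfies
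\begin{equation}\label{orth}
\mathfrak B(\check{\mathbf x}^i,\mathbf h)=0
\end{equation}
for all $\mathscr G^i$-progressive $h$. The identity extends to centralized $h$. Indeed, $\check{\mathbf x}^i$ is a function of $(W,W^i)$, and integrating out the other private noises turns $\mathbf h$ into the triple of a $\mathscr G^i$-progressive control.

Take $h=\E[v^i|W]$. By linearity, $\mathbf h=\E[\check{\mathbf x}^i|W]$, so \eqref{orth} gives $\mathfrak B(\mathbf h,\mathbf h)=0$ and $\mathbf h=0$. Thus the $\check{\mathbf x}^i$ are centered, independent and identically distributed given $W$.

Set $\bar u^i=u+v^i$. This control is decentralized, and $\mathbf x^i=\mathbf X+\check{\mathbf x}^i$. Hence
\[
\|\mathbf x^i\|\le C,\qquad\|\mathbf x^{(N)}-\mathbf X\|\le CN^{-1/2}.
\]
Suppose that agent $i$ switches to $\bar u^i+h$. The other agents' states and observations do not change, and the average becomes $\mathbf m=\mathbf x^{(N)}+\mathbf h/N$. By \eqref{orth}, her cost changes by
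\begin{align*}
&\tfrac12\mathfrak B(\mathbf h,\mathbf h)+\mathfrak B(\mathbf X,\mathbf h)+\ip{\mathfrak q(\mathbf X)}{\mathbf h}+\ip{\mathfrak q(\mathbf m)-\mathfrak q(\mathbf X)}{\mathbf h}\\
&\qquad+\ip{\mathfrak q(\mathbf m)-\mathfrak q(\mathbf x^{(N)})}{\mathbf x^i}+\mathcal K(\mathbf m)-\mathcal K(\mathbf x^{(N)}).
\end{align*}
By \eqref{convex}, \eqref{first} and (H3), this is at least $(\delta/2-C/N)\|\mathbf h\|^2-CN^{-1/2}\|\mathbf h\|$. For large $N$, the last expression is at least $-C/N$.
\end{proof}

\section{Application}\label{sec:app}

Consider the portfolio game of \cite{CNW} with constant coefficients and a general benchmark. In \eqref{state}, take $n=k=1$ and $D=0$. Then $A$ is the interest rate, $B\neq0$ the excess return, $F\ne0$ the volatility, and $-b^0$ the liability rate. For $L>0$ and a Lipschitz function $\vartheta$, investor $i$ minimizes
\[
\mathcal J_i=\tfrac12\Big(L\,\E\big|x^i_T-\vartheta(x^{(N)}_T)\big|^2-\E x^i_T\Big).
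\]
Thus $Q=S=R=0$, $q=r=0$, $l(x)=-L\vartheta(x)-\frac12$ and $\mathcal K(\mathbf x)=\frac L2\E|\vartheta(x_T)|^2$.

\begin{proposition}\label{MV}
(i) If $\limsup_{|x|\to\infty}\vartheta(x)/x<1$, then \eqref{CC} is approximately solvable and the game has decentralized $O(1/N)$-Nash equilibria.

(ii) If $\vartheta(x)=x$, then \eqref{CC} is not approximately solvable. Moreover, there is $\varepsilon_0>0$, independent of $N$, such that no $\varepsilon$-Nash equilibrium exists for $\varepsilon<\varepsilon_0$.
\end{proposition}

\begin{proof}
(i) For $\epsilon\in(0,1]$, let $P_t=\epsilon L\exp\{(2A-B^2/F^2)(T-t)\}$. Then $\mathcal Q^P=P_t(Fu+Bx/F)^2$, so (H4) holds. Also,
\[
\ip{(L-P_T)x+l(x)}{x}=L\big((1-\epsilon)x^2-x\vartheta(x)\big)-x/2,
\]
so \eqref{onesided} holds for small $\epsilon$. Apply Theorems \ref{main} and \ref{nash}.

(ii) Here $\dd Y=-AY\dd t+Z\dd W$, $g=-\frac12$ and $c=BY+FZ$. If $\E|Y_T+\frac12|^2\to0$, then $(Y,Z)\to(-\frac12e^{A(T-t)},0)$ in $L^2_{\mathscr F}$. So $\E\int_0^T|c|^2\dd t$ has a positive limit.

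Now take any profile, and let one investor add a constant $s$ to her control. Her terminal wealth changes by $s\Delta$, where $\Delta=\int_0^Te^{A(T-t)}(B\,\dd t+F\,\dd W_t)$. Her cost changes by
\[
Ls(1-\tfrac1N)\E\big[(x^i_T-x^{(N)}_T)\Delta\big]+\tfrac12Ls^2(1-\tfrac1N)^2\E\Delta^2-\tfrac12s\,\E\Delta .
\]
The first term sums to zero over $i$. With $s=\E\Delta/(2L\E\Delta^2)$, some investor therefore gains at least $\varepsilon_0=(\E\Delta)^2/(8L\E\Delta^2)>0$.
\end{proof}

Part (i) puts no restriction on the size of the Lipschitz constant of the benchmark. In part (ii), assumptions (H1)--(H2) hold, so coercivity cannot be deleted from Theorem \ref{main}. Part (ii) is the example of \cite[Section 5]{CNW}, and it shows that the strategy displayed there is not an asymptotic Nash equilibrium. In that example the matrix $\widetilde{\mathcal R}$ of \cite{CNW}, which their feedback theorem requires to be invertible, equals zero.

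\section{Conclusion}

For Lipschitz forward-backward systems that are asymptotically odd in $(Z,u)$, a compensator that works only at infinity produces uniformly bounded approximate solutions in the Brownian filtration. A topological argument on the finite-dimensional state space takes the place of monotonicity and of compactness in the space of processes. For the cost-coupled indefinite partially observed game, these approximate solutions are enough to give $O(1/N)$-Nash equilibria. The construction gives no bound on the complexity of an $\varepsilon$-solution, and it does not cover coefficients that depend nonlinearly on conditional laws. Both questions are left for future work.

\appendix

\section{Proof of Proposition \ref{criteria}}\label{appA}

By linear growth, for all large $\mu$ there is $C=C(\mu)$ such that
\begin{align}
\mathcal L^a(e^{\mu t}|y|^2)&=e^{\mu t}\big(\mu|y|^2-2\ip yf+|z|^2\big)\ge|y|^2+\tfrac12|z|^2-C(1+|x|^2+|u|^2),\label{A1}\\
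\mathcal L^a(-e^{-\mu t}|x|^2)&=e^{-\mu t}\big(\mu|x|^2-2\ip xb-|\sigma|^2\big)\ge e^{-\mu T}|x|^2-C(1+|y|^2+|a|^2).\label{A2}
\end{align}

(i) Take $\Phi=e^{\mu t}|y|^2-\nu e^{-\mu t}|x|^2$ with $\nu>0$. Under the first alternative, the last term of \eqref{A2} can be replaced by $o_2$. Both parts of (CO) then hold for large $\nu$. Under the second alternative, the last term of \eqref{A1} can be replaced by $o_2$, and $|g|^2=o_2$. Both parts of (CO) then hold for small $\nu$.

(ii) Take $\Phi=\Phi_0+\nu e^{\mu t}|y|^2$. By \eqref{A1} and the linear growth of $g$, Condition (CO) holds for small $\nu>0$. The matrix of $\Phi$ is
\[
\begin{pmatrix}P_t&-I/2\\-I/2&\nu e^{\mu t}I\end{pmatrix}.
\]
It is invertible for $\nu=0$, and hence for small $\nu$, uniformly in $t$.

(iii) Since (CO) is unaffected by $o_1$ terms, we may assume that the system is linear. Put $y'=y-\Sigma_tx$ and $z'=z-\Sigma_t\sigma_0$. Then $(\xi,a)\mapsto(x,y',z',c_0)$ is a linear isomorphism that depends continuously on $t$. The variable $y'$ has diffusion $z'$ and drift $-(\dot\Sigma_tx+\Sigma_tb_0+f_0)$. By \eqref{ric}, this drift is a linear function of $(y',z',c_0)$ alone. Hence, for large $\mu$,
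\begin{align*}
\mathcal L^a(e^{\mu t}|y'|^2)&\ge|y'|^2+\tfrac12|z'|^2-C|c_0|^2,\\
\mathcal L^a(-e^{-\mu t}|x|^2)&\ge e^{-\mu T}|x|^2-C(|y'|^2+|z'|^2+|c_0|^2).
\end{align*}
So $\Phi=e^{\mu t}|y'|^2-\nu e^{-\mu t}|x|^2$ is a coercive compensator for small $\nu>0$.\qed

\section{Proof of Lemma \ref{residual}}\label{appB}

(i) For fixed $a$, the equation for $\Xi'$ is a Lipschitz SDE. The inequalities of Doob and Gronwall give $\E\sup_t|\Xi'_t-\Xi_t|^2\le C\Res(\Xi,a)$. The claim follows because $c$ and $g$ are Lipschitz in the state.

(ii) The It\^o drift of $\Phi(t,\Xi_t)$ is
\[
\mathcal L^a\Phi+2\ip{H_t\Xi}{p-\beta}+\tr(\Lambda^\top H_t\Lambda-M^\top H_tM).
\]
By (CO), linear growth and Young's inequality, it is at least $\frac\delta2(|\Xi|^2+|a|^2)-C(1+\mathcal E)$. The stochastic integral is a martingale, since $\sup_t|\Xi_t|\in L^2$ and $\Lambda\in L^2_{\mathscr F}$. The terminal inequality in (CO) and the positivity of the lower right block of $H_0$ give
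\[
\Phi(T,x,y)\le C(1+|y-g(x)|^2),\qquad\Phi(0,x_0,y)\ge\delta|y|^2-C .
\]
Taking expectations, we obtain $|Y_0|^2+\E\int_0^T(|\Xi_t|^2+|a_t|^2)\dd t\le C(1+\Res(\Xi,a))$. The same bound follows for $\E\int_0^T(|p_t|^2+|\Lambda_t|^2)\dd t$, and Doob's inequality completes the proof.\qed

\end{document}
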